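# Memory and Gradualism

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1.1 Two Limitations on the Learner

A child acquiring a language retains few of the sentences she has heard, and her grammar seems to change a little at a time. Osherson, Stob, and Weinstein (1982) study a formal version of each observation. A learner is *$n$-memory-limited* if its next conjecture depends only on its present conjecture and the last $n$ sentences. It is *gradualist with modulus $j$* if, on some effective scale of grammars, it never moves more than $j$ places at once.

Those authors show that gradualism alone costs nothing, but that it restricts memory-limited learners (their Propositions 3.6E and 3.6F). The second proof ends with a parenthetical estimate in which memory and modulus both figure. This suggests a question. Are memory and modulus two resources, or one? In particular, can a learner that must take smaller steps make up for it by remembering more sentences?

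The answer depends on how the language is presented. We consider arbitrary texts, *fat* texts (in which every sentence recurs forever), and *random* texts (in which sentences are drawn independently).

| Environment | Can modulus replace memory? | Can memory replace modulus? |
|---|---|---|
| Arbitrary text | Yes, down to memory 1; the modulus required is exactly $nj$ | No memory makes up for one unit of modulus |
| Fat text | Yes, down to memory 1 | Yes, down to modulus 2, at polynomial cost |
| Random text | No modulus makes up for one unit of memory | Modulus 2 suffices, with no extra memory |

In none of the three environments can modulus 2 be lowered to 1.

The central result concerns fat text. There, whatever a gradualist, memory-limited machine can learn is learnable by a memory-limited machine of modulus 2. Moreover, for moduli of at least 2, the product $nj$ determines learning power up to a polynomial, and no bound on this product suffices for all such machines.

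### 1.2 Relation to Earlier Work

Memory limitation comes from Wexler and Culicover (1980). Machines with memory 1 are now called *iterative*. They have been extended by a store of selected examples (Lange and Zeugmann, 1996; Case et al., 1999) and by auxiliary states (Carlucci et al., 2007; Kötzing and Seidel, 2020). Their behavior on fat text is treated by Osherson, Stob, and Weinstein (1986) and by Jain et al. (2016).

A window of recent sentences is usually of no help, since informative sentences can be separated by uninformative ones. Kleinberg et al. (2026) prove a result of this kind for the density of language generation. We shall see that the window does matter once steps are bounded.

Small steps on random input are familiar from the triggering algorithm of Gibson and Wexler (1994), which Niyogi and Berwick (1996) analyze as a Markov chain. That work concerns particular algorithms on finite spaces of grammars. To our knowledge, memory and modulus have not been compared beyond the estimate cited above. Techniques borrowed from other fields are credited where they are used.

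## 2. PRELIMINARIES

### 2.1 Languages and Environments

Sentences and grammars are coded by the set $N$ of natural numbers, and $W_i$ is the r.e. set with index $i$. **Throughout, a language is an infinite r.e. set containing 0.** Infinity is the assumption that Osherson, Stob, and Weinstein make about natural languages. The number 0 stands for silence, and plays the part of the pause symbol of the later literature.

A *text* for $L$ is a sequence $x_1,x_2,\ldots$ with range $L$. It is *fat* if each member of $L$ occurs infinitely often. A *machine* is a partial recursive function from finite sequences to $N$. It *converges to $L$* on a text if it is defined on every initial segment and eventually repeats a single index for $L$ (Gold, 1967).

A machine identifies $L$ *on text* if it converges to $L$ on every text for $L$, and *on fat text* if it does so on every fat text for $L$. It identifies $L$ *on random text* if, for every distribution $\mu$ with support exactly $L$, it converges to $L$ with probability 1 when the $x_t$ are drawn independently from $\mu$. A class is identified when each of its members is.

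### 2.2 Strategies

We write $\sigma^-$ for $\sigma$ without its last entry. A sequence shorter than $n$ counts as its own last $n$ entries.

**DEFINITION.** Let $n,j\ge1$.

(a) $M$ is *$n$-memory-limited* if, whenever $\sigma$ and $\tau$ have the same last $n$ entries and $M(\sigma^-)=M(\tau^-)$, the values $M(\sigma)$ and $M(\tau)$ are equal or both undefined.

(b) $M$ has *modulus at most $j$* if there is a one-one recursive $f:N\to N$ such that $|f(M(\sigma))-f(M(\sigma^-))|\le j$ whenever both values are defined.

Let $\mathbf T(n,j)$, $\mathbf F(n,j)$, and $\mathbf R(n,j)$ consist of the classes identified on text, fat text, and random text, respectively, by some $n$-memory-limited machine of modulus at most $j$. We write $\infty$ in place of $j$ when gradualism is not required. A random text is fat with probability 1, so

$$\mathbf T(n,j)\subseteq\mathbf F(n,j)\subseteq\mathbf R(n,j).$$

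### 2.3 Walkers

It helps to picture a machine as moving along its scale of grammars.

**DEFINITION.** An *$(n,j)$-walker* consists of a starting *position* $p_0\in N$, a partial recursive map $\delta:N\times N^n\to N$ satisfying $|\delta(p,w)-p|\le j$ where defined, and a partial recursive *labelling* $g$ of positions by indices. Given a text, put $x_t=0$ for $t\le0$. At time $t\ge1$ the walker moves to

$$p_t=\delta\bigl(p_{t-1},(x_{t-n+1},\ldots,x_t)\bigr).$$

The second argument is its *window*. The walker converges to $L$ if it comes to rest forever at a position labelled by an index for $L$.

**LEMMA 2.3A.** *The following hold in each environment.*

*(a) A class identified by an $n$-memory-limited machine of modulus at most $j$ is identified by an $(n,j)$-walker.*

*(b) The converse holds for walkers that leave an infinite recursive set of positions unlabelled.*

*Proof.* (a) Let $M$ and $f$ be given, taking $f$ to be the identity if $j=\infty$. Put $p_0=f(M(0^n))$ and $g=f^{-1}$. To compute $\delta(p,w)$, search for a $\sigma$ ending in $w$ such that $f(M(\sigma^-))=p$ and $M(\sigma)$ is defined, and return $f(M(\sigma))$. The walker imitates $M$ on the text prefixed by $0^n$. This prefix preserves texts and fat texts. On random text it amounts to conditioning on an event of positive probability.

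(b) The point is that $f$ must give a position to every index. Let $I$ be the infinite recursive set of unlabelled positions. By padding, there is a strictly increasing recursive $h_0$ with $W_{h_0(p)}=W_{g(p)}$ whenever $g(p)$ is defined. The complement of $h_0(N\setminus I)$ is infinite and recursive. Hence some recursive permutation $h$ agrees with $h_0$ off $I$. Let the machine conjecture $h(p)$ when the walker is at $p$, and take $f=h^{-1}$. ∎

In the constructions below, positions for which no label is mentioned are unlabelled. Part (b) will apply in every case.

A position is *$L$-reachable* if some finite sequence from $L$ leads the walker to it. A position $p$ is *$L$-stable* if $\delta(p,w)=p$ for all $w\in L^n$. The next lemma is a form of the locking argument of Blum and Blum (1975).

**LEMMA 2.3B.** *Suppose a walker identifies $L$ in any of the three environments. Then it is defined on every finite sequence from $L$, and each such sequence can be extended within $L$ to one leading to an $L$-stable position. Every $L$-reachable, $L$-stable position is labelled by an index for $L$.*

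*Proof.* The walker identifies $L$ on random text. A finite sequence $\sigma$ from $L$ has positive probability of beginning such a text. So there is a text that begins with $\sigma$, contains every $w\in L^n$ infinitely often as a block, and makes the walker converge to $L$. Its resting position is $L$-stable. If $\sigma$ already leads to an $L$-stable position, that is the resting position. ∎

### 2.4 Notation

$B$ denotes the set consisting of 0 and the odd numbers. We fix a recursive bijection $\langle a,b,c\rangle$ from $N^3$ onto $N\setminus\{0\}$. "Labelled $L$" means labelled by an index for $L$.

## 3. TRADES, POSSIBLE AND IMPOSSIBLE

### 3.1 Arbitrary Text

The familiar device of inserting silences converts memory into modulus.

**PROPOSITION 3.1A.** *For all $k\ge1$, $\mathbf T(kn,j)\subseteq\mathbf T(n,kj)$ and $\mathbf F(kn,j)\subseteq\mathbf F(n,kj)$.*

*Proof.* Given $M$, put

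$$M'(x_1\ldots x_t)=M(0^{kn}\,x_10^{k-1}\ldots x_t0^{k-1}),$$

provided $M$ is defined on all initial segments of its argument. One step of $M'$ consists of $k$ steps of $M$. During these steps, the last $kn$ entries read by $M$ are determined by the last $n$ entries read by $M'$. Inserting zeros preserves texts and fat texts. ∎

On arbitrary text, this rate of exchange cannot be improved.

**PROPOSITION 3.1B.** *If $\mathbf T(n,j)\subseteq\mathbf T(n',j')$, then $nj\le n'j'$.*

*Proof.* Consider the languages $L_m=B\cup\{2m\}$ for $1\le m\le2nj+1$. Label position $m$ by $L_m$, and start at $nj+1$. Whenever $2m$ is in the window, move toward $m$ as far as modulus $j$ permits. Otherwise stay. Since $2m$ is in the window at least $n$ times, this $(n,j)$-walker identifies the class.

Now present an $(n',j')$-walker with $2m$, then $n'-1$ zeros, then a fixed text for $B$. After time $n'$ its windows do not depend on $m$. If it identifies the class, its positions at time $n'$ must therefore be distinct for distinct $m$. At most $2n'j'+1$ positions are available. ∎

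The opposite trade is impossible.

**PROPOSITION 3.1C.** *For every $j$ there is a class in $\mathbf T(1,j+1)$ that belongs to $\mathbf T(n,j)$ for no $n$.*

*Proof.* Choose effectively pairwise disjoint sets $D_m$ of positive even numbers with $|D_m|=\lceil m/(j+1)\rceil$. The class consists of the languages $B\cup D_m$ for which $m$ is not a square. Label each such position $m$ by $B\cup D_m$. A $(1,j+1)$-walker identifies the class by starting at 0 and moving as far as it can toward $m$ on each member of $D_m$.

Suppose an $(n,j)$-walker identifies the class. Fix $k$. For each nonsquare $m\le(j+1)k$, present the members of $D_m$, then zeros up to time $k+n$, then a fixed text for $B$. As before, the positions at time $k+n$ must be distinct. Hence

$$(j+1)k-\sqrt{(j+1)k}\le p_0+(k+n)j+1,$$

which is false for large $k$. ∎

Thus $\mathbf T(n,j)\subseteq\mathbf T(n',j')$ requires $j'\ge j\max(1,n/n')$, and it holds when $j'\ge j\lceil n/n'\rceil$.

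Both counterexamples depend on sentences that are heard once and never again, as does the counterexample of Osherson, Stob, and Weinstein. It is doubtful that children must profit from such sentences. We therefore turn to environments in which everything recurs.

### 3.2 Fat Text: The Restrictions That Remain

Recurrence does not make gradualism harmless. A walker of small modulus can carry only a few distinctions with it over a long distance.

**PROPOSITION 3.2A.** *For each $r\ge2$ there is a class $\mathcal C_r\in\mathbf T(1,r+1)$ such that $\mathcal C_r\in\mathbf F(n,j)$ implies $nj\ge r+1$.*

*Proof.* For $1\le a\le r$ and $b\in N$, put

$$K_{a,b}=\{0\}\cup\{\langle a,b',c\rangle:b'\le b,\ c\in N\},\qquad V_a=\bigcup_bK_{a,b}.$$

Let $H_1,\ldots,H_h$ list the sets $V_a\cup V_{a'}$ for $a\ne a'$, together with $V=V_1\cup\cdots\cup V_r$, which comes last. The class $\mathcal C_r$ consists of the $K_{a,b}$ and the $H_i$.

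We first describe a $(1,r+1)$-walker. It starts at $h$. For $0\le a\le r$, call position $h+1+(r+1)u+a$ *height $u$ of lane $a$*, and label it $K_{a,u}$ if $a\ge1$. Label position $h-i$ by $H_i$. The walker moves only in the following cases.

- From the start, a nonzero member of $V_a$ sends it to height 0 of lane $a$.
- At height $u$ of lane $a\ge1$, a sentence $\langle a,b,c\rangle$ with $b>u$ raises its height by one. A sentence outside $V_a$ sends it to height $u$ of lane 0.
- In lane 0 it descends one level at each step, and from height 0 it goes to $h-1$.
- At $h-i$, for $1\le i<h$, a sentence outside $H_i$ moves it one place to the left.

On a text for $K_{a,b}$ it rests at height $b$ of lane $a$. On a text for $H_i$ it enters lane 0, descends, and passes each earlier member of the list, since each omits infinitely much of $H_i$. So it identifies $\mathcal C_r$.

For the second claim it suffices, by Proposition 3.1A, to show that no $(1,r)$-walker identifies $\mathcal C_r$ on fat text. Suppose one does. For each $a$, build a text $t_a$ in stages. At stage $b$, list the members of $K_{a,b}$ not exceeding $b$, and then continue within $K_{a,b}$ to a $K_{a,b}$-stable position (Lemma 2.3B). Then $t_a$ is a fat text for $V_a$. The stable positions have different labels, so the set $S_a$ of positions visited on $t_a$ is infinite. Since the memory is 1, a suitable tail of $t_a$ makes the walker resume this run from any position in $S_a$.

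Suppose $S_a\cap S_{a'}$ is infinite for some $a\ne a'$. Then we can alternate between the two runs forever, switching at common positions. On the $k$th turn we follow the current run long enough for the walker to move and to read the $k$ least members of the corresponding set. This produces a fat text for $V_a\cup V_{a'}$ on which the walker never rests, a contradiction.

So the $r$ sets $S_a$ are pairwise disjoint above some $z\ge p_0$. Each of them meets every interval of $r$ consecutive positions above $z$, because its run is unbounded and has steps of size at most $r$. Hence every position above $z$ lies in some $S_a$.

Let $y_1,y_2,\ldots$ be a fat text for $V$. Follow $t_1$ to a position above $z+r$, and present $y_1$. The walker is still above $z$, and so in some $S_a$. Follow $t_a$ to a different position above $z+r$, present $y_2$, and continue in this way. The result is a fat text for $V$ on which the walker never rests. ∎

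**COROLLARY 3.2B.** *Some class in $\mathbf T(1,\infty)$ is identified on fat text by no gradualist, memory-limited machine.*

*Proof.* Take $\bigcup_r\mathcal C_r$. A 1-memory-limited machine can record, by padding its conjecture, the set of first coordinates it has seen. While that set is a singleton, it also records the largest second coordinate. This record stabilizes and determines the language. ∎

Modulus 1 is a special case, since such a walker cannot step over a position.

**PROPOSITION 3.2C.** *Some class in $\mathbf T(1,2)$ belongs to $\mathbf R(n,1)$ for no $n$.*

*Proof.* We adapt the descending chain of Osherson, Stob, and Weinstein (1982, Proposition 3.6G). For $k\in N$, let $L_k=\{0\}\cup\{\langle a,b,c\rangle:a\ge k\}$.

A walker starts at 0 and ignores silence. At $2u$, on reading $\langle a,b,c\rangle$, it goes to $2u+2$ if $a>u$, and to $2u+1$ otherwise. At $2u+1$, which is labelled $L_u$, it goes to $2u-1$ if $a<u$, and otherwise stays. On a text for $L_k$ it enters the odd positions with $u\ge k$ and then descends to $2k+1$.

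Suppose an $(n,1)$-walker identifies the class on random text. Choose $L_k$-reachable, $L_k$-stable positions $q_k$. They are distinct, so there are $k<k'$ with $p_0<q_k<q_{k'}$. A sequence from $L_{k'}$ leading to $q_{k'}$ must take the walker through $q_k$. But $L_{k'}\subseteq L_k$, so the walker cannot leave $q_k$. ∎

### 3.3 Fat Text: Replacing Modulus by Memory

We come to the main result.

**PROPOSITION 3.3A.** *There is a constant $c$ such that $\mathbf F(1,J)\subseteq\mathbf F(cJ^{25},2)$ for every $J\ge1$.*

The simulating walker will represent position $p$ by $2p+1$, and will travel between odd positions along the even ones. There are three difficulties.

First, it is too slow to act on every sentence. It cannot simply skip some, for it might skip every occurrence of a sentence that matters. We shall show that one short trip can stand for many sentences.

Second, many trips share each even position. The window must therefore tell the walker where it is going, although the walker has no clock. We shall extract a timetable from the text itself.

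Third, the given walker may be partial, so the timetable of an unreachable position may be undefined. We shall consult timetables in order of their running times.

Fix a $(1,J)$-walker $(p_0,\delta,g)$. The construction depends only on this walker. For the analysis, fix a language $L$ that it identifies on fat text, and a fat text $x_1,x_2,\ldots$ for $L$. Times range over the integers, with $x_t=0$ for $t\le0$. "Reachable" means $L$-reachable.

Put

$$d=(2J+1)\lceil c_0\ln(J+1)\rceil,\qquad r=2dJ,\qquad\rho=2r+1,$$

$$\ell=14\rho^4,\qquad b=3\ell^2,\qquad\Lambda=(2b+2)\ell,\qquad m=(2b+6)\ell.$$

The new walker will have memory $m$. Since $m=O((dJ)^{12})$, a sufficiently large absolute constant $c_0$ ensures that

$$m<e^{d/(2J+1)}\tag{1}$$

for all $J$. With $c_0$ fixed, $m=O(J^{25})$.

**Paths.** A *path from $p$* is a sequence of positions $q_0=p,q_1,\ldots,q_d$. A sentence $x$ *takes step $i$* of the path if $\delta(q_{i-1},x)=q_i$. The path *fits* a finite set $X$ if every step is taken by some member of $X$, and every member of $X$ takes some step.

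**LEMMA 3.3B.** *If $p$ is reachable, $X\subseteq L$, and $1\le|X|\le m$, then some path from $p$ fits $X$. The lexicographically first such path, $\pi(p,X)$, can be computed from $p$ and $X$, and all its positions are reachable.*

*Proof.* We use greedy covering, as in Johnson (1974). At the current position, sort the members of $X$ that have not yet taken a step according to the position to which they lead. There are at most $2J+1$ possibilities. Move to the most popular one. If all members have already taken a step, follow any member of $X$. After $d$ steps, the number that have taken no step is at most

$$m\left(1-\frac1{2J+1}\right)^d,$$

which is less than 1 by (1). To compute $\pi(p,X)$, run the walker from $p$ on all sequences in $X^d$. These computations halt by Lemma 2.3B. ∎

**Signals.** Let $X_t=\{x_{t-\ell+1},\ldots,x_t\}$. For reachable $p$, call time $t$ a *change for $p$* if $\pi(p,X_{t-1})\ne\pi(p,X_t)$. Also put

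$$z_t=\bigl(\operatorname{sgn}(x_t-x_{t-1}),\ldots,\operatorname{sgn}(x_t-x_{t-\ell})\bigr),\qquad\omega_t=(z_{t-\ell+1},\ldots,z_t).$$

Call $t$ *novel* if $\omega_t$ differs from each of $\omega_{t-\ell},\ldots,\omega_{t-1}$. A *signal for $p$* is a time that is a change for $p$ or is novel.

**LEMMA 3.3C.** *Let $p$ be reachable.*

*(a) There are arbitrarily late signals for $p$.*

*(b) Signals for $p$ can be given names in $\{0,1\}^b$ so that distinct signals with the same name are more than $\ell$ apart. Whether $t$ is a signal, and its name if so, can be computed from $p$ and $x_{t-2\ell},\ldots,x_t$.*

*Proof.* (a) Suppose no time after $t_0$ is novel. Then every later $\omega_t$ is among $\omega_{t_0-\ell+1},\ldots,\omega_{t_0}$. We apply the argument of Morse and Hedlund (1938). Let $\nu(k)$ count the blocks of length $k$ in $z_{t_0+1},z_{t_0+2},\ldots$. The function $\nu$ is nondecreasing, $\nu(0)=1$, and $\nu(\ell)\le\ell$. Hence $\nu(k)=\nu(k+1)\le\ell$ for some $k<\ell$. Each block of length $k$ then determines the entry that follows it, so $(z_t)$ is eventually periodic with some period $s\le\ell$.

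In particular, the sign of $x_t-x_{t-s}$ eventually depends only on $t$ modulo $s$. Along each residue class, the text is therefore eventually constant or eventually strictly increasing. So at most $s$ sentences occur infinitely often. This is impossible in a fat text for an infinite language.

(b) Suppose $t$ is a change, and let $\pi$ be the lexicographically earlier of $\pi(p,X_{t-1})$ and $\pi(p,X_t)$. Then $\pi$ fits exactly one of $X_{t-1}$ and $X_t$. For $1\le i\le d$, let $Z_i$ be the set of members of $L$ that take step $i$ of $\pi$. Let $Z_0$ be the set of those that take no step. Whether $\pi$ fits a set depends only on which of $Z_0,\ldots,Z_d$ that set meets. So some $Z_i$ meets exactly one of $X_{t-1}$ and $X_t$. The name of $t$ records $\pi$, the least such $i$, and which of the two sets meets $Z_i$.

Let $t<t'$ be changes with the same name.

- If $Z_i$ meets $X_t$ and misses $X_{t-1}$, then $x_t\in Z_i$. Since $Z_i$ also misses $X_{t'-1}$, we have $t'-t>\ell$.
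- In the other case, $x_{t'-\ell}\in Z_i$ and $Z_i$ misses $X_t$. Again $t'-t>\ell$.

A novel time that is not a change is named by $\omega_t$, using a separate stock of names. Two such times with the same name are more than $\ell$ apart by definition.

There are at most $2(d+1)(2J+1)^d+3^{\ell^2}\le2^b$ names in all. Computability follows from Lemmas 2.3B and 3.3B. ∎

**Tickets.** Signals may be crowded together, and those for different positions are unrelated. The next lemma turns them into departure times that do not interfere with one another.

Call distinct position–time pairs $(p,u)$ and $(p',u')$ *neighbors* if $|p-p'|\le2r$ and $|u-u'|\le r$.

**LEMMA 3.3D.** *There is a program, depending only on the given walker, that tests a pair $(p,u)$ using only $p$ and the block $x_{u-(2b+5)\ell},\ldots,x_{u-\ell}$, and has the following properties. Call the pair a* ticket *if the program halts and accepts it. If $p$ is reachable, then:*

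*(a) the program halts on $(p,u)$ for every $u$;*

*(b) for every signal $s$ for $p$, there is a ticket $(p,u)$ with $s+\ell<u<s+\Lambda$, none of whose neighbors is a ticket.*

*Proof.* First let $p$ be reachable. We thin out its signals by the ruling-set method of Awerbuch et al. (1989); compare also the markers of Krieger (1982). There are $b$ rounds. In round $k$, delete each remaining signal whose name has $k$th bit 1 and which lies within distance $\ell$ of a remaining signal whose name has $k$th bit 0.

Two final survivors within distance $\ell$ would agree in every bit, contrary to Lemma 3.3C. So the survivors are more than $\ell$ apart. A signal deleted in a round is within $\ell$ of one that survives that round. So every signal is within $b\ell$ of a final survivor. By induction on the rounds, whether $t$ is a final survivor can be computed from $p$ and $x_{t-(b+2)\ell},\ldots,x_{t+b\ell}$.

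Now let $p$ be arbitrary, so that this computation may diverge. Call $t$ a *marker for $p$* if the computation answers yes at $t$ and no at each of the preceding $\ell$ times. For every $p$, markers are more than $\ell$ apart. For reachable $p$, they are exactly the final survivors.

Each marker will offer several departure times, spaced differently for different positions. The idea is that of the protocol sequences of Massey and Mathys (1985). Put

$$P_p=\rho\bigl(2\rho^2+(p\bmod\rho)\bigr).$$

A marker $t$ for $p$ *offers* the $2\rho$ pairs

$$\bigl(p,\ t+(b+1)\ell+aP_p\bigr),\qquad1\le a\le2\rho.$$

Note that $0<aP_p<6\rho^4<\ell$. On $(p,u)$, the program examines the $2\rho$ times that could offer this pair, and accepts if it finds a marker among them. It needs only the stated block of text, and it halts when $p$ is reachable. This proves (a).

For (b), choose a marker $t$ for $p$ with $|t-s|\le b\ell$. All its offers are tickets, and their times lie strictly between $s+\ell$ and $s+\Lambda$. Call one of these offers *spoiled by $p'$* if it has a neighboring ticket with position $p'$. Such a ticket is offered by a marker $t'$ for $p'$ with

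$$|t-t'|<6\rho^4+r<\ell/2.$$

For each $p'$ there is at most one such marker. If $p'=p$, it is $t$ itself, whose offers are more than $r$ apart. So $p$ spoils nothing.

Let $0<|p-p'|\le2r$, and suppose $p'$ spoils the offers numbered $a_1>a_2$, by means of its offers numbered $a_1'$ and $a_2'$. Put $a=a_1-a_2$ and $a'=a_1'-a_2'$. Then $|aP_p-a'P_{p'}|\le2r<\rho$. This difference is a multiple of $\rho$, so it is zero, and $0<a,a'<2\rho$. Writing $i$ and $i'$ for the residues of $p$ and $p'$ modulo $\rho$, we obtain

$$2\rho^2(a-a')=a'i'-ai.$$

The right side has absolute value less than $2\rho^2$. So $a=a'$, and then $i=i'$. This contradicts $0<|p-p'|<\rho$.

Thus each of at most $4r$ positions spoils at most one offer. There are $2\rho=4r+2$ offers, so one is unspoiled. ∎

**The simulation.** The *route* of a ticket $(p,u)$ consists of two paths. The first is $\pi(p,X_{u-\Lambda})$. If it ends at $q'$, the second is $\pi(q',\{x_{u-\Lambda},\ldots,x_u\})$. The endpoint $q$ of the second path is the ticket's *destination*. If $p$ is reachable, then the route is defined, $q$ is reachable, and $|q-p|\le2dJ=r$.

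*Proof of Proposition 3.3A.* The new walker starts at $2p_0+1$. Position $2p+1$ has label $g(p)$, and even positions are unlabelled. There are two rules.

1. *At $2p+1$, at time $u$.* Test $(p,u)$, and stay if it is rejected. If it is accepted in $k$ steps, test each of its neighbors for $k$ steps, and stay if any is accepted. Otherwise *use* the ticket: compute its destination $q$, stay if $q=p$, and move one place toward $2q+1$ if $q\ne p$.

2. *At $2h$, at time $v$.* Test in parallel all pairs $(p,u)$ with $|p-h|\le r$ and $v-r\le u<v$. Select the one accepted in the fewest steps, breaking ties by the least $p$ and then the least $u$. Compute its destination $q$. Move two places toward $2q+1$, or one place if $2q+1$ is adjacent.

These rules refer to times only by their distance from the present. Since $r<\ell$, they consult no future sentence and none outside the last $m$. They therefore define an $(m,2)$-walker.

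Suppose the walker uses a ticket $(p,u)$, where $p$ is reachable and the destination is $q\ne p$. The trip to $2q+1$ requires $|q-p|\le r$ further moves, made from positions $2h$ with $h$ between $p$ and $q$. At each of these moves, $(p,u)$ is among the pairs tested by rule 2. Every other pair tested is a neighbor of $(p,u)$, and rule 1 has verified that no neighbor is accepted as quickly. So rule 2 selects $(p,u)$ each time, and the walker arrives at $2q+1$ by time $u+r$.

Put $u_0=0$, and let $u_1<u_2<\cdots$ be the times at which tickets are used. Let $p$ be the destination of the ticket used at $u_i$, or $p_0$ if $i=0$. By induction, $p$ is reachable. The walker is at $2p+1$ by time $u_i+r$, unless it has already arrived there and used its next ticket.

If $s>u_i$ is a signal for $p$, Lemma 3.3D supplies a ticket $(p,u)$ with no neighboring ticket and with $u_i+r<u<s+\Lambda$. The walker uses it if it has not used an earlier one. Such signals exist by Lemma 3.3C, so $u_{i+1}$ exists. Moreover $u_{i+1}<s+\Lambda$ for every such $s$. Hence there is no signal for $p$ in the interval $(u_i,u_{i+1}-\Lambda]$.

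For $t$ in that interval, it follows that $\pi(p,X_t)=\pi(p,X_{u_{i+1}-\Lambda})$. So $x_t$ takes a step of the first path in the route of $(p,u_{i+1})$. For $u_{i+1}-\Lambda\le t\le u_{i+1}$, the sentence $x_t$ takes a step of the second path. We conclude:

$$\text{every }x_t\text{ with }u_i<t\le u_{i+1}\text{ takes a step of the route used at }u_{i+1}.\tag{2}$$

Join all the routes used into one infinite sequence of positions beginning at $p_0$. Every step of this sequence is taken by some member of $L$. By (2) and fatness, every member of $L$ takes infinitely many of its steps.

Let $y_1,y_2,\ldots$ be any fat text for $L$. Choose step numbers $k_1<k_2<\cdots$ such that $y_i$ takes step $k_i$. Assign $y_i$ to step $k_i$, and assign to each remaining step any member of $L$ that takes it. The assigned sentences form a fat text for $L$, and the joined routes are exactly the run of the original walker on that text.

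That run comes to rest at a position $q$ labelled $L$. So all sufficiently late tickets used have position $q$ and destination $q$, and the new walker comes to rest at $2q+1$. Lemma 2.3A completes the proof. ∎

It follows that, on fat text, memory and modulus are a single resource up to a polynomial.

**COROLLARY 3.3E.**

*(a) If $j'\ge2$ and $n'j'\ge3c(nj)^{25}$, then $\mathbf F(n,j)\subseteq\mathbf F(n',j')$.*

*(b) If $j\ge2$ and $\mathbf F(n,j)\subseteq\mathbf F(n',j')$, then $nj<3c(n'j'+2)^{25}$.*

*(c) $\bigcup_n\mathbf F(n,2)=\bigcup_j\mathbf F(1,j)=\bigcup_{n,j}\mathbf F(n,j)$, where $n$ and $j$ range over the positive integers.*

*Proof.* (a) Put $k=\lfloor j'/2\rfloor\ge j'/3$. By Propositions 3.1A and 3.3A,

$$\mathbf F(n,j)\subseteq\mathbf F(1,nj)\subseteq\mathbf F(kn',2)\subseteq\mathbf F(n',2k)\subseteq\mathbf F(n',j').$$

(b) Put $J=n'j'+2$. If the inequality fails, (a) gives $\mathbf F(1,J)\subseteq\mathbf F(n,j)$. Then $\mathcal C_{J-1}\in\mathbf F(n',j')$, contrary to Proposition 3.2A.

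(c) This follows from (a). ∎

### 3.4 Random Text

On random text, a learner can afford to wait for a lucky run of sentences. This makes gradualism free.

**PROPOSITION 3.4A.** *For every $n$, $\mathbf R(n,2)=\mathbf R(n,\infty)$.*

*Proof.* Let $(p_0,\delta,g)$ be an $(n,\infty)$-walker. Take a recursive list $\sigma_0,\sigma_1,\ldots$ in which every finite sequence occurs infinitely often. Divide $N$ into consecutive blocks, giving $\sigma_i=(y_1,\ldots,y_d)$ the positions $e,\ldots,e+2d+1$. Each block begins at an even position. The new walker starts at 0 and behaves as follows in this block.

- From $e$ it goes to $e+1$.
- From $e+2s-1$, for $1\le s\le d$, it advances two places if the current sentence is $y_s$, and one place otherwise.
- From $e+2s$, for $1\le s\le d$, it advances two places.
- Position $e+2d+1$ has label $g(q)$, where $q$ is the position to which $\sigma_i$ leads the original walker. Here the new walker stays while its window $w$ satisfies $\delta(q,w)=q$, and otherwise advances one place.

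Let the original walker identify $L$ on random text, and draw a text from a distribution $\mu$ with support $L$. The last position of a block is reached only if $\sigma_i$ is a sequence from $L$. Then $q$ is $L$-reachable, and all the required computations halt. With probability 1, every $w\in L^n$ occurs infinitely often. In that event, the new walker can come to rest only where $q$ is also $L$-stable, and there its label is correct.

By Lemma 2.3B, some sequence $\sigma=(y_1,\ldots,y_d)$ from $L$ leads to an $L$-stable position. Each time the walker enters a block for $\sigma$, it has conditional probability $\mu(y_1)\cdots\mu(y_d)>0$ of reaching the last position, which it then never leaves. There are infinitely many such blocks, and the walker never moves left. So it comes to rest with probability 1. ∎

Memory, on the other hand, can no longer be replaced. Inserting silences would destroy the coincidences that a random text supplies.

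**PROPOSITION 3.4B.** *For every $n$, some class in $\mathbf R(n+1,1)$ does not belong to $\mathbf R(n,\infty)$.*

*Proof.* Let $\delta_0,\delta_1,\ldots$ effectively list the partial recursive maps $N\times N^n\to N$. Partition the positive even numbers effectively into sets $D_k$ of size $n+1$, and let $k$ code a pair $(e,p)$.

Enumerate a set $A$, beginning with $B$. For all $k=(e,p)$ in parallel, search for $w\in(A\cup D_k)^n$ such that $\delta_e(p,w)$ is defined and differs from $p$. Here $A$ means the part enumerated so far. When the search for $k$ first succeeds, put the entries of $w$ into $A$ and end that search. At most $n$ members of $D_k$ enter $A$, so $D_k\not\subseteq A$. The class consists of $A$ and all the sets $A\cup D_k$.

Label position 0 by $A$ and position $2k+2$ by $A\cup D_k$. Start at 0, and move one place toward $2k+2$ whenever the window contains all of $D_k$. No $D_k$ is included in $A$, and the only one included in $A\cup D_k$ is $D_k$. So this $(n+1,1)$-walker identifies the class on random text.

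Suppose an $(n,\infty)$-walker with transition map $\delta_e$ does so too. Let $p$ be $A$-reachable and $A$-stable, and put $k=(e,p)$. The label of $p$ is wrong for $A\cup D_k$. By Lemma 2.3B, some continuation within $A\cup D_k$ therefore moves the walker off $p$. Hence the search for $k$ succeeds. The window it finds then belongs to $A^n$, which contradicts the stability of $p$. ∎

## 4. CONCLUSION

Whether a longer memory compensates for smaller steps depends on the environment. On arbitrary text it does not. On fat text, every finite modulus can be reduced to 2 by a polynomial increase in memory, although gradualism itself remains restrictive. On random text, modulus 2 is as good as no bound at all, while each additional remembered sentence increases learning power. Evidence that children revise their grammars in small steps thus constrains theories of natural language only in conjunction with an estimate of their memory and an account of their input.

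Some matters are left open. The memory needed to reduce modulus $J\ge3$ to 2 on fat text lies between $J/2$ (Proposition 3.2A) and $O(J^{25})$. We have not tried to optimize the exponent, and we do not know whether linear memory suffices. On arbitrary text, the bounds of Section 3.1 can leave a gap when $n'<n$ and $n'$ does not divide $n$. Finally, Proposition 3.1A uses the common sentence 0, and Lemma 3.3C uses the infinity of languages. We have not determined whether Corollary 3.3E holds without these conventions.
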